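# Rate-limited adaptive sliding mode control without knowledge of the bound or the regularity of the uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar sliding variable of relative degree one with a known nominal model and a bounded matched uncertainty. The input that compensates the uncertainty may change at rate at most $R$. If the uncertainty has a concave modulus of continuity $\omega$, with jumps allowed, then every such causal controller started at rest has worst-case error at least $A(\omega)=\int_0^\infty(\omega(t)-Rt)_+dt$. We give one adaptive law, using noise-free measurements of the sliding variable and its derivative, whose error from rest is at most $4A(\omega)$ for all $\omega$ simultaneously. No controller achieves this with a constant below 4. From any initial state, the same bound holds asymptotically, and sliding becomes exact in finite time if the uncertainty has a Lipschitz constant below $R$. For uncertainties restricted only by an unknown amplitude bound, a second, derivative-free law attains the exact minimax peak error. For motion from rest, we also treat sampled measurements and arbitrary relative degree.

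## I. INTRODUCTION

Sliding mode control rejects a matched uncertainty exactly, provided that the gain dominates the uncertainty and the input can switch arbitrarily fast. Both conditions are hard to meet. The size of the uncertainty is seldom known, and actuators move at a limited rate.

Gain adaptation addresses the first condition. Liao, Pan, Borrelli and Hedrick [1], following Plestan et al. [2], raise the gain outside a boundary layer and lower it inside. Their gain has a prescribed rate bound, but the input still jumps and only a neighborhood of the surface is reached. Methods based on the equivalent control [3], [4] give exact sliding for sufficiently smooth uncertainties. Barrier functions [5], funnel control [6] and deadzone adaptation [7] give an accuracy chosen by the designer, but do not limit the input rate. Under sampling, such a guarantee of confinement is impossible [8].

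Second-order sliding modes address the second condition by producing a Lipschitz input [9]–[11], and their gains can be adapted [12]. Their exactness theorems assume a Lipschitz uncertainty and a sufficient margin between its rate and that of the input. Adaptive control with a hard rate limit has been developed for parametric uncertainty [13]. Comparisons with all causal algorithms are available for differentiators [14], [15], for sampled sliding mode control [16], and for a scalar plant with an unknown pole [17].

Our objective is to determine the accuracy that is possible under a fixed rate limit when nothing is known about the uncertainty except that it is bounded. We strengthen the main theorem of [1] by imposing its rate bound on the whole compensating input, removing the boundary layer, and proving matching lower bounds. To our knowledge, no earlier rate-limited controller has been shown to be within a constant factor of optimal for every concave modulus of continuity.

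Section II states the problem and recalls [1]. Section III presents the laws and proves their optimality. Section IV treats sampling and higher relative degree, and Section V gives examples and comparisons.

## II. PRELIMINARIES

### A. Problem Statement

As in [1], let the sliding variable satisfy
$$\dot s=h(\mathbf x,t)+g(\mathbf x,t)u+\Delta f(\mathbf x,t),$$
where $h$ and $g\neq0$ are known. With $u=(v-h)/g$ and $d(t)=\Delta f(\mathbf x(t),t)$, we study
$$\dot s=w,\qquad w=v+d,\qquad |\dot v|\le R. \tag{1}$$
Throughout, $d$ is regarded as a bounded Borel signal with an unknown bound $\mu$. The remaining plant dynamics are not studied. The system starts *at rest* if $s(0)=v(0)=d(0)=0$. We write $z_+=\max\{z,0\}$, and Sgn is the sign function with $\operatorname{Sgn}0=[-1,1]$.

A *controller* assigns to each $d$ a nonempty set of $R$-Lipschitz inputs with the given value $v(0)$. It must be causal: if $d$ and $\tilde d$ agree on $[0,t]$, then every input for $d$ agrees on $[0,t]$ with some input for $\tilde d$. This covers feedback laws with arbitrary memory and nonunique solutions.

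A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{t\to\infty}\omega(t)/t<R$. We allow $\omega(0)>0$. The signal $d$ *obeys* $\omega$ if
$$|d(t)-d(\tau)|\le\omega(|t-\tau|)\quad\text{for all }t,\tau.$$
Every bounded signal obeys $\omega\equiv2\mu$. The growth condition loses nothing, since $\omega$ can be replaced by $\min\{\omega,2\mu\}$.

For a given controller, $W(\omega)$ denotes the supremum of $|s(t)|$ over all times and all motions from rest in which $d$ obeys $\omega$. Define
$$\beta(t)=\omega(t)-Rt,\qquad J=\max_{t\ge0}\beta(t),\qquad A=\int_0^\infty\beta_+\,dt,\qquad T=\max\{t:\beta(t)\ge0\}.$$
The quantities $J$ and $A$ also occur in Korneichuk's noncausal approximation of one function class by another [18].

Put $P(c)=\int_0^\infty(c+\beta)_+dt$. If $\beta$ attains its maximum at $t_m$, concavity gives $J+\beta(t)\le2\beta((t+t_m)/2)$. Integrating positive parts yields
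$$P(J)\le4A. \tag{2}$$

### B. Adaptive Sliding Mode Control Revisited

The law of [1] is
$$v=-ks-\hat\mu\operatorname{sgn}s,\qquad \dot{\hat\mu}=\frac1\rho\left[1-\frac{2\phi^2}{(|s|+\phi)^2}\right], \tag{3}$$
with $\hat\mu$ kept nonnegative. Its adaptation rate is at most $1/\rho$, so the corresponding choice in (1) is $R=1/\rho$.

The main theorem of [1] states that $s$ approaches the level $|s|=\eta=(\sqrt2-1)\phi$ from outside. This offset is real: for $d\equiv\mu>k\eta$, there is an equilibrium with $s=\eta$. The subsequent overshoot is estimated in [1] by $\sqrt{4\eta^2+\mu^2/m}-\eta$, under conditions that imply $\mu\sqrt m<1/\rho$. That estimate therefore exceeds $\rho\mu^2-\eta$. The input (3) jumps by $2\hat\mu$ whenever $s$ changes sign.

## III. NEW ADAPTIVE SLIDING MODE CONTROL

### A. Motivation and Design Idea

A rate-limited input can cancel a large uncertainty if that uncertainty moves slowly. What matters is how far the uncertainty outruns the input. We measure this by
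$$E(t)=\sup_{0\le\tau\le t}\big(|d(t)-d(\tau)|-R(t-\tau)\big). \tag{4}$$
If $d$ obeys $\omega$, then $0\le E\le J$. As for the twisting controller, we assume that $s$ and $w$ are measured. Then $d=w-v$ and $E$ are available.

The law steers $s$ toward zero at a speed equal to the largest recent value of $E$. The gain rises away from the surface and is reduced only on it.

Adapting to the largest observed violation of a smoothness bound is an idea of Seeber and Haimovich [14], who use it to estimate noise. Approaching the surface at low speed recalls the drift algorithm [9], and the halving below recalls the suboptimal algorithm [11].

### B. New Adaptation Control Law

The input is generated by
$$\dot v\in-R\operatorname{Sgn}\big(w+K\operatorname{Sgn}s\big). \tag{5}$$
The gain is defined in stages. On a stage that begins at $t_n$ with *seed* $c_n\ge0$,
$$K(t)=\max\Big\{c_n,\ \sup_{t_n\le\tau\le t}E(\tau)\Big\}. \tag{6}$$
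The stages follow three rules.

1. The first stage begins at $t_0=0$ with $c_0=|w(0)|+\sqrt{R|s(0)|}$.
2. A stage has minimum length $c_n/R$ if $c_n>0$, and minimum length 1 if $c_n=0$. The next stage begins at the first zero $t_{n+1}$ of $s$ compatible with this length. Its seed is $K(t_{n+1}^-)/2$.
3. If the starting times accumulate at a finite time, a stage with seed 0 begins there.

Within a stage, $K$ is a given function of time. The closed loop is then a differential inclusion with nonempty compact convex values and linear growth, measurable in time and upper semicontinuous in $(s,v)$. Such inclusions have global absolutely continuous solutions [19]. Accumulation points are at least one time unit apart, so the construction covers $[0,\infty)$.

**Theorem III.1:** Let $d$ be bounded and let $\omega$ be a modulus. Along every solution of (1), (5), (6), $s$ vanishes at arbitrarily large times, and the following statements hold.

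(a) If the system starts at rest and $d$ obeys $\omega$, then for all $t\ge0$,
$$|s|\le4A,\qquad |w|\le2J,\qquad K\le J. \tag{7}$$

(b) Let the initial state be arbitrary, and let $d$ obey $\omega$ from some time on. If $J>0$, then (7) holds after a finite time. If $J=0$, then $s$, $w$ and $K$ tend to zero.

(c) Let the initial state be arbitrary, and let $d$ be Lipschitz with a constant $L<R$ from some time on. Then $s=0$, $K=0$ and $v=-d$ after a finite time.

The proof uses two lemmas. The first also holds with all signs reversed.

**Lemma III.1:** Fix $p\le t$. Let $\kappa$ be nonincreasing on $[p,t]$, with $w(p)\le\kappa(p)$, and let $\dot v=-R$ almost everywhere on $\{w>\kappa\}$. Let $\chi$ be continuous and satisfy
$$d(t)-d(\tau)-R(t-\tau)\le\chi(t-\tau)\quad\text{for }\tau\in[p,t].$$
Put $Z_t=\{\tau\in[p,t]:w(\tau)\le\kappa(\tau)\}$ and $t'=\sup Z_t$. Then
$$w(t)\le\inf_{Z_t}\kappa+\chi(t-t').$$

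*Proof:* We have $v(t)=v(t')-R(t-t')$. Since $v$ is $R$-Lipschitz, every $\tau\in Z_t$ satisfies
$$w(t)\le\kappa(\tau)+\chi(t-\tau)+2R(t'-\tau).$$
Take $\tau=t'$ if $t'\in Z_t$. Otherwise let $\tau\uparrow t'$ within $Z_t$. ∎

An *excursion* is a maximal open interval $(a,b)\subset(0,\infty)$ on which $s\ne0$. No stage begins inside an excursion, so $K$ is nondecreasing there.

**Lemma III.2:** Let $p=q=0$, or let $p<q$ be zeros of $s$. Suppose that $d$ obeys $\omega$ and $K\le\bar K$ on $[p,\infty)$. Then $|w|\le2\bar K$ on $[q,\infty)$. On every excursion $(a,b)$ with $a\ge q$,
$$|s|\le|s(a)|+P(\bar K). \tag{8}$$
If, in addition, $K\ge c>0$ on $[\tau_1,\tau_2]\subset(a,b)$, then
$$-\beta(\tau_2-\tau_1)\le4\bar K+\frac{2R}{c}\big(|s(a)|+P(\bar K)\big). \tag{9}$$

*Proof:* The interval $[p,q]$ contains a time $p_1$ with $w(p_1)\le\bar K$. For $p=q=0$ this follows from $|w(0)|\le c_0$. Otherwise it follows from $\int_p^qw\,dt=0$. Lemma III.1 on $[p_1,t]$, with $\kappa=\bar K$ and $\chi=E(t)\le\bar K$, gives $w(t)\le2\bar K$. The lower bound is symmetric.

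By symmetry, let $s>0$ on $(a,b)$. Set $\kappa=\bar K$ on $[p_1,a]$ and $\kappa=-K$ on $(a,b)$. This function is nonincreasing, and (5) gives $\dot v=-R$ almost everywhere on $\{w>\kappa\}$. For $t\in(a,b)$, apply Lemma III.1 with $\chi=\min\{K(t),\beta\}$. Writing $B(t)=-\inf_{Z_t}\kappa\ge-\bar K$, we obtain
$$w(t)\le\min\{K(t),\beta(t-t')\}-B(t).$$
Consequently,
$$w_+(t)\le\int_{-\bar K}^\infty\mathbf 1\{B(t)<\ell<K(t)\}\ \mathbf 1\{\beta(t-t')>\ell\}\,d\ell. \tag{10}$$

Fix $\ell$, and suppose that two times $\xi_1<\xi_2$ in $(a,b)$ both satisfy $B<\ell<K$. A time $\tau\in[\xi_1,\xi_2]$ with $w(\tau)\le\kappa(\tau)$ would give
$$B(\xi_2)\ge K(\tau)\ge K(\xi_1)>\ell,$$
which is impossible. Hence all times selected by the first indicator in (10) have the same $t'$. The times selected by both indicators therefore have measure at most that of $\{\beta>\ell\}$.

The functions $B$, $K$ and $t\mapsto t'$ are monotone, hence measurable. Tonelli's theorem gives
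$$\int_a^bw_+\,dt\le\int_{-\bar K}^\infty\big|\{\beta>\ell\}\big|\,d\ell=P(\bar K).$$
This proves (8).

Let $z$ be the measure of $\{t\in[\tau_1,\tau_2]:w\le-K\}$. Since $s(\tau_2)>0$, the last estimate gives $cz\le s(a)+P(\bar K)$. Almost everywhere else in $[\tau_1,\tau_2]$ we have $\dot v=-R$. Thus
$$-4\bar K\le w(\tau_2)-w(\tau_1)\le\beta(\tau_2-\tau_1)+2Rz,$$
which proves (9). ∎

*Proof of Theorem III.1:* If $d$ obeys $\omega$ on $[0,\infty)$, the stage rules give $K\le\max\{c_0,J\}$. At rest $c_0=0$, so (a) follows from (2) and Lemma III.2 with $p=q=0$ and $\bar K=J$.

Next we show that $s\equiv w\equiv0$ on every stage with $K\equiv0$. Such stages have length at least 1, so we can argue by induction on their order. Let one begin at $t_n$. If $t_n=0$, then $c_0=0$, so $s(0)=w(0)=0$. If $t_n>0$, then either $t_n$ is an accumulation point of starting times or the preceding stage had $K\equiv0$. In both cases, zeros of $s$ accumulate at $t_n$ from the left. Since $E(t_n)=0$, the function $w$ is left-continuous at $t_n$. Hence $s(t_n)=w(t_n)=0$. Lemma III.1 with $\kappa=\chi=0$, applied with both signs, proves the claim.

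It follows that every stage ends. A stage with $K\equiv0$ ends by the claim. Any other infinite stage would contain an infinite excursion on which eventually $K\ge c>0$. This contradicts (9) for $\omega\equiv2\mu$, $p=q=0$ and $\bar K=\max\{c_0,2\mu\}$. Thus $s$ vanishes at arbitrarily large times.

For (b), let $d$ obey $\omega$ on $[t_\omega,\infty)$. When $t\ge t_\omega+2\mu/R$, the times $\tau<t_\omega$ contribute negative values to (4), so $E(t)\le J$. A stage that begins this late with seed $c$ has $K\le\max\{c,J\}$, and the next seed is at most half of this bound. Therefore, for every positive $\bar K\ge J$, we eventually have $K\le\bar K$. Apply Lemma III.2 with two later zeros $p<q$. For $t\ge q$ it gives $|s|\le P(\bar K)$ and $|w|\le2\bar K$. If $J>0$, take $\bar K=J$ and use (2). If $J=0$, let $\bar K\downarrow0$, so that $P(\bar K)\to0$.

For (c), take $\omega(t)=Lt$ and $\epsilon=R-L$. Eventually $E\equiv0$. After that, $K$ is constant on each stage and is halved from one stage to the next. Once a zero seed occurs, all later stages have $K\equiv0$, and the claim above finishes the proof.

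While the seeds are positive, apply (9) to a sufficiently late stage $n$, with $p=t_{n-1}$, $q=t_n$, $\bar K=2c_n$ and $c=c_n$. Here $P(\bar K)=2c_n^2/\epsilon$. The stage lasts at most its minimum length plus the length of one excursion, so
$$t_{n+1}-t_n\le\left(\frac1R+\frac8\epsilon+\frac{4R}{\epsilon^2}\right)c_n.$$
These lengths are summable. The starting times therefore accumulate, and a zero seed occurs. ∎

### C. Optimality Analysis

The first part of the next theorem applies even to controllers designed for $\omega$. The second part shows that the constant in Theorem III.1 is sharp.

**Theorem III.2:** Consider any controller for (1), started at rest.

(a) For every modulus, $W(\omega)\ge A(\omega)$.

(b) Fix $j>0$ and let $\omega_L(t)=j+Lt$. If $W(\omega_L)<\infty$ for all $L\in[0,R)$, then
$$\liminf_{L\uparrow R}\frac{W(\omega_L)}{A(\omega_L)}\ge4.$$

In particular, no controller satisfies $W\le CA$ for all moduli with a constant $C<4$.

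*Proof:* For (a), let $d(0)=0$ and $d(t)=\omega(\min\{t,T\})$ for $t>0$. This signal obeys $\omega$, because $\omega$ is subadditive and nondecreasing. Since $v(t)\ge-Rt$, we have $w\ge\beta$ on $(0,T]$. Hence $s(T)\ge A$.

For (b), fix $\gamma\in(0,j)$. Choose $L_1\in(R/2,R)$ so close to $R$ that
$$G=\frac{(j-\gamma)^2}{2(R-L_1)}-\frac{2j^2}{R}>0.$$
Build a left-continuous signal $d$ from identical cycles, beginning at times $0=b_0<b_1<\cdots$. In each cycle, $d$ jumps up by $j$, rises with slope $L_1$ for a time $(j-\gamma)/(R-L_1)$, and then pauses for a time $j/L_1$.

An interval containing $m\ge1$ jumps contains $m-1$ complete pauses. The increment of $d$ over it is therefore at most $j$ plus $L_1$ times its length. Thus finitely many cycles, followed by a constant, form a bounded signal that obeys $\omega_{L_1}$. By causality, an input can be continued from one cycle to the next.

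Suppose that $w(b_n)\ge-\gamma$. During the rise,
$$w(b_n+t)\ge j-\gamma-(R-L_1)t\ge0.$$
During the pause, $s$ loses at most $R(j/L_1)^2/2\le2j^2/R$. Hence $s(b_{n+1})\ge s(b_n)+G$. Since $W(\omega_{L_1})$ is finite, some $n$ must satisfy $w(b_n)<-\gamma$. Fix this $n$ and the motion up to $b_n$.

Now take any $L\in[L_1,R)$. After $b_n$, let $d$ jump down by $j$, fall with slope $-L$ for a time $(j+\gamma)/(R-L)$, and then stay constant. The rising and falling parts each obey $\omega_L$, and their increments have opposite signs. The whole signal therefore obeys $\omega_L$. During the fall, $w(b_n+t)\le-(j+\gamma)+(R-L)t$, so
$$W(\omega_L)\ge\frac{(j+\gamma)^2}{2(R-L)}-s(b_n).$$
The number $s(b_n)$ does not depend on $L$, and $A(\omega_L)=j^2/(2(R-L))$. Let $L\uparrow R$ and then $\gamma\uparrow j$. ∎

If performance is measured only against the amplitude bound $\mu$, as in [1], a simpler law is exactly optimal:
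$$\dot v\in-R\operatorname{Sgn}\big(Rs+v|v|\big). \tag{11}$$
It does not use $\dot s$. For known $\mu$, the problem is a version of the classical second-order servomechanism game [20]. The point here is that one law solves it for all $\mu$ at once.

**Theorem III.3:** Let $|d|\le\mu$ and put $V_\pm=\pm Rs+\tfrac12(\mu\pm v)_+^2$. From any initial state, every solution of (1), (11) satisfies
$$\sup_{t\ge0}|s(t)|\le\frac1R\max\{\mu^2,V_+(0),V_-(0)\}. \tag{12}$$
No controller guarantees a smaller bound from that state, even if it knows $\mu$. If $s(0)=v(0)=0$, then $|s|\le\mu^2/R$ and $|v|\le\mu$. From any initial state, with $\mu_\infty=\limsup_{t\to\infty}|d(t)|$,
$$\limsup_{t\to\infty}|s|\le\mu_\infty^2/R,\qquad\limsup_{t\to\infty}|v|\le\mu_\infty.$$

*Proof:* Suppose that $V_+>\mu^2$ and $v>-\mu$. Then
$$Rs+v|v|>\mu^2-\tfrac12(\mu+v)^2+v|v|.$$
The right side equals $(v-\mu)^2/2$ for $v\ge0$ and $(\mu+v)(\mu-3v)/2$ for $v<0$. It is nonnegative in both cases, so $\dot v=-R$ and $\dot V_+=R(d-\mu)$. If instead $v\le-\mu$, then $\dot V_+=R(v+d)\le R(d-\mu)$. By symmetry,
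$$\dot V_\pm\le R(|d|-\mu)\quad\text{almost everywhere on }\{V_\pm>\mu^2\}. \tag{13}$$
Since $\pm Rs\le V_\pm$, this proves (12).

The derivation of (13) is valid with any $\nu>\mu_\infty$ in place of $\mu$. It then shows that $R|s|\le\nu^2$ after a finite time. Whenever $R|s|\le\nu^2$ and $|v|>\nu$, the law (11) decreases $|v|$ at rate $R$. This gives the asymptotic bound on $v$. The same observation with $\nu=\mu$ gives the bound from the origin.

For optimality, consider any controller. The signals $d\equiv\pm\mu$ force $\sup(\pm Rs)\ge V_\pm(0)$, because $|\dot v|\le R$. For the remaining term, apply $d=\mu$ until $v\le-\mu+\epsilon$. If this never happens, then $s\to\infty$. Otherwise apply $d=-\mu$ for the next $2\mu/R$ time units. During this time $s$ drops by at least $2\mu(\mu-\epsilon)/R$. Hence $\sup|s|\ge\mu(\mu-\epsilon)/R$ for every $\epsilon>0$. ∎

***Remark 1:*** The guarantees of the two laws cannot be merged. If a controller drives $s$ to zero for $d\equiv\mu$, the drop in the last proof can be started arbitrarily close to $s=0$. Its worst-case error for $|d|\le\mu$ is then at least $2\mu^2/R$. For this class, Theorem III.1 gives $8\mu^2/R$ from rest.

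***Remark 2:*** Ignorance of the amplitude costs nothing by Theorem III.3, but ignorance of the regularity does have a cost. If $\omega_L$ is known, take $v=v_1+v_2$, with both terms starting at zero and $\dot v_1\in-L\operatorname{Sgn}(v_1+d)$. Lemma III.1 with rate $L$ gives $|v_1+d|\le j$. Generate $v_2$ by (11) with rate $R-L$. Then $W(\omega_L)\le j^2/(R-L)=2A(\omega_L)$. By Theorems III.1 and III.2, the smallest uniform factor by which one controller can match the best tuned controllers lies between 2 and 4. We have not determined this factor.

## IV. IMPLEMENTATION ISSUES AND EXTENSIONS

Both results in this section concern motion from rest and use nondecreasing gains.

### A. On Sampled Measurements

The factor 4 persists when only samples of $s$ are available. Let $\lambda$ be the sampling period, $v_k$ the held input, and $d_k$ the mean of $d$ over the $k$th period. Then
$$s_{k+1}=s_k+\lambda(v_k+d_k),\qquad|v_k-v_{k-1}|\le R\lambda,\qquad s_0=v_{-1}=d_{-1}=0. \tag{14}$$
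At step $k$, the samples determine $d_{k-1}$. We consider all bounded sequences satisfying
$$|d_k-d_m|\le\omega(|k-m|\lambda),\qquad k,m\ge-1. \tag{15}$$
These include the means of every signal that obeys $\omega$ and has $d(0)=0$.

Set $K_0=0$ and
$$K_k=\max_{0\le m\le i<k}\big(|d_i-d_{m-1}|-R(i-m)\lambda\big).$$
Choose $v_k$ as the point of $[v_{k-1}-R\lambda,\,v_{k-1}+R\lambda]$ nearest to $-d_{k-1}-K_k\operatorname{sgn}s_k$. Finally, put
$$\beta_n=\omega((n+1)\lambda)-Rn\lambda,\qquad A_\lambda=\lambda\sum_{n\ge0}(\beta_n)_+.$$

**Theorem IV.1:** For every $\lambda>0$ and every modulus, this law gives $|s_k|\le4A_\lambda$ for all sequences (15). Every law for (14) in which $v_k$ depends only on $d_0,\dots,d_{k-1}$ has worst-case error at least $A_\lambda$ on these sequences.

*Proof:* Let $J_\lambda=\beta_p$ be the largest term of $(\beta_n)$. Then $K_k\le J_\lambda$. Call an index $m$ *free* if $v_m\le-d_{m-1}-K_m\operatorname{sgn}s_m$. The index 0 is free. At an index that is not free, $v_m=v_{m-1}-R\lambda$.

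Suppose that $s_a\le0$ and $s_{a+1},\dots,s_b>0$. For $a\le k<b$, let $m\le k$ be the last free index. Put $B_k=K_m$ if $m>a$, and $B_k=-J_\lambda$ otherwise. Then
$$v_k+d_k\le\min\{K_{k+1},\beta_{k-m}\}-B_k.$$
For fixed $\ell$, all indices $k$ with $B_k<\ell<K_{k+1}$ have the same $m$. Indeed, for two such indices $k_1<k_2$, a free index in $(k_1,k_2]$ would give $B_{k_2}\ge K_{k_1+1}>\ell$. Integrating over $\ell$ as in (10) yields
$$s_b\le\lambda\sum_{n\ge0}(J_\lambda+\beta_n)_+.$$
By concavity, $J_\lambda+\beta_n\le\beta_{\lfloor(n+p)/2\rfloor}+\beta_{\lceil(n+p)/2\rceil}$. As $n$ varies, each index appears on the right at most four times. Hence $s_b\le4A_\lambda$. Negative values of $s$ are treated symmetrically.

For the lower bound, $v_0$ does not depend on the uncertainty, so by symmetry assume $v_0\ge0$. Take $d_k=\omega((k+1)\lambda)$ while $\beta_k\ge0$, and keep it constant afterwards. On this initial range $v_k+d_k\ge\beta_k$, so $s$ reaches at least $A_\lambda$. ∎

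### B. On Higher Relative Degree

Now let $s^{(r)}=w=v+d$ with $|\dot v|\le R$, and suppose that $s,\dots,s^{(r)}$ are measured. At rest, these quantities and $v$ all start at zero. If $J>0$, concavity and $\beta(T)=0$ give
$$\beta(t)\ge\frac{Jt(T-t)}{T^2}\quad(0\le t\le T),\qquad\beta(t)\le-\frac{J(t-T)}{T}\quad(t\ge T). \tag{16}$$

We estimate both $J$ and $T$. Let $\bar E(t)=\sup_{[0,t]}E$. While $\bar E=0$, set $\hat J=0$ and $S_0=\dots=S_r=0$. Otherwise, let $\hat J(t)$ be the least integer power of two that is at least $2\bar E(t)$. Let $\hat T(t)$ be the least integer power of two such that
$$|d(\tau_2)-d(\tau_1)|-R(\tau_2-\tau_1)\le\hat J(\tau_2)\left(1-\frac{\tau_2-\tau_1}{\hat T(t)}\right) \tag{17}$$
for all $0\le\tau_1\le\tau_2\le t$, and set $S_i=\hat J\hat T^{r-i}$.

Define constants, starting from $e_r=1$, by
$$k_i=e_i+1,\qquad b_i=3e_i+1,\qquad n_i=4e_i+2,\qquad e_{i-1}=(b_i+1)n_i.$$
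The law has the nested relay structure of [21], with adaptive levels:
$$\sigma_0=s,\qquad\sigma_i=s^{(i)}+k_iS_i\theta_i,\quad\theta_i\in\operatorname{Sgn}\sigma_{i-1},\qquad\dot v\in-R\operatorname{Sgn}\sigma_r. \tag{18}$$
Solutions exist for the same reason as for (5).

**Theorem IV.2:** For every $r\ge1$ and every modulus, the law (18), started at rest, has $W(\omega)\le4\cdot8^rb_0\,JT^r$. Every controller for this plant has $W(\omega)\ge\frac{r}{(r+2)!}JT^r$.

*Proof:* The signal from Theorem III.2(a) gives
$$s(T)\ge\int_0^T\frac{(T-t)^{r-1}}{(r-1)!}\beta(t)\,dt.$$
The lower bound follows from (16).

For the upper bound, note first that $\hat J\le4J$. When $\bar E(t)>0$, the pair $(\tau_1,\tau_2)=(0,t)$ rules out arbitrarily small values of $\hat T$ in (17). On the other hand, every $\hat T\ge4T$ satisfies (17). To see this, put $\ell=\tau_2-\tau_1$. If $\ell\le\hat T/2$, the right side is at least $\bar E(\tau_2)$. If $\ell>\hat T/2$, it is at least $-J(\ell-T)/T\ge\beta(\ell)$. Thus $\hat T$ is well defined and $\hat T\le8T$. Both estimates are nondecreasing.

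A *plateau* is a maximal interval on which $(\hat J,\hat T)$ is constant and positive. We prove two statements by downward induction on $i$, the second only for $i\ge1$.

(I) At all times, $|s^{(i)}|\le b_iS_i$.

(II) If $\theta_i=1$ almost everywhere on an interval $(a,b)$ inside a plateau, then $s^{(i)}\le-S_i$ on $(a+n_i\hat T,b)$. The symmetric statement holds for $\theta_i=-1$.

For $i=r$, apply Lemma III.1 on $[0,t]$ with $\kappa=2\hat J(t)$ and $\chi=\hat J(t)$. With both signs, it gives $|w|\le3\hat J$, which implies (I). For (II), apply it on $[p,t]$, where $p=t-6\hat T>a$. Take $\kappa(p)=3\hat J$, $\kappa=-2\hat J$ on $(p,t]$, and $\chi(\ell)=\hat J(1-\ell/\hat T)$. If $Z_t=\{p\}$, the result is $w(t)\le-2\hat J$. Otherwise it is $w(t)\le-\hat J$.

Assume both statements for $i+1$. If $\sigma_i>0$ almost everywhere on an interval $(a,t)$ inside a plateau, then $\theta_{i+1}=1$ almost everywhere there. Integrating the two bounds for $s^{(i+1)}$ gives
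$$s^{(i)}(t)-s^{(i)}(a)\le S_i\big(e_i-(t-a)/\hat T\big), \tag{19}$$
where $S_i$ and $\hat T$ take their values on that plateau.

To prove (I), suppose that $s^{(i)}(t)>k_iS_i(t)$. Let $a<t$ be the last time at which $s^{(i)}$ equals the number $k_iS_i(t)$. Then $\sigma_i>0$ on $(a,t)$. Sum (19) over the plateaus that meet this interval. Times with $\bar E=0$ contribute nothing, by (I) for $i+1$. Since $S_i$ at least doubles from one plateau to the next, the sum is at most $2e_iS_i(t)$. As $k_i+2e_i=b_i$, this and its mirror image prove (I).

To prove (II), suppose first that $s^{(i)}\le-k_iS_i$ somewhere in $(a,t]$. Applying (19) from the last such time gives $s^{(i)}(t)\le(e_i-k_i)S_i=-S_i$. If there is no such time, apply (19) from $a$ to obtain $s^{(i)}(t)\le(b_i+e_i-n_i)S_i=-S_i$.

Finally, (I) for $i=0$ gives $|s|\le b_0\cdot4J(8T)^r$. ∎

The constant in this theorem grows rapidly with $r$ and is not claimed to be sharp.

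## V. EXAMPLES AND COMPARISON

The table lists the guarantees of the single law (5), (6) from rest. By Theorem III.2, a controller designed for any one row can improve that row by at most a factor of 4.

| Uncertainty | $\omega(t)$ | Bound $4A$ on the error |
|---|---|---|
| Lipschitz, $L<R$ | $Lt$ | $0$ |
| Lipschitz, $L>R$, amplitude $\mu$ | $\min\{Lt,2\mu\}$ | $8\mu^2(1/R-1/L)$ |
| Hölder, $0<\alpha<1$ | $Ct^\alpha$ | $2R\,\frac{1-\alpha}{1+\alpha}\,(C/R)^{2/(1-\alpha)}$ |
| Lipschitz with $L<R$, plus any term of amplitude $\nu$ | $2\nu+Lt$ | $8\nu^2/(R-L)$ |

Compared with (3), both new laws have an input $v$ that is Lipschitz with constant $1/\rho$. The law (5), (6) returns to $s=0$ instead of $|s|=\eta$, at the price of using $\dot s$. The law (11) needs no additional measurement. From the origin it keeps $|s|\le\rho\mu^2$ and $|v|\le\mu$, although it does not return to the surface under a constant nonzero load.

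Barrier and funnel designs [5], [6] keep the error below a level independent of $\mu$. Theorem III.3 shows that no controller can do so under a fixed rate limit. Moreover, consider any law whose input stays zero while $s\equiv0$, such as the barrier law $v=-s/(\varepsilon-|s|)$ followed by a rate limiter. It has a positive error when $d$ rises slowly from zero to a constant. Since $A=0$ for this class, such a law is not within any finite factor of optimal.

For the twisting controller with peak rate $R$, the standard convergence conditions require $L<R/3$. For the law $\dot v=-R\operatorname{sgn}(\dot s+c|s|^{1/2}\operatorname{sgn}s)$, they require $c^2/2<R-L$, and hence a known margin [10]. Theorem III.1 gives finite-time exactness for every $L<R$ without tuning. It also stays within a factor of 4 of optimal when the uncertainty is faster or discontinuous.

## VI. CONCLUSIONS

Under an input rate limit, the integral $A(\omega)$ determines, up to a factor of 4, the best worst-case accuracy from rest for a scalar sliding variable of relative degree one. One adaptive law with exact measurements of $s$ and $\dot s$ achieves $4A(\omega)$ for every concave modulus, and no controller has a smaller uniform constant. When only the amplitude of the uncertainty is restricted, a derivative-free law attains the exact minimax peak error without knowing that amplitude. Measurement noise, an uncertain control coefficient, and sharp constants for higher relative degree are not treated here.

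## REFERENCES

[1] Y.-W. Liao, S. Pan, F. Borrelli and J. K. Hedrick, "Adaptive sliding mode control without knowledge of uncertainty bounds," arXiv:1802.09689, 2018.

[2] F. Plestan, Y. Shtessel, V. Brégeault and A. Poznyak, "New methodologies for adaptive sliding mode control," *Int. J. Control*, vol. 83, 2010.

[3] V. I. Utkin and A. S. Poznyak, "Adaptive sliding mode control with application to super-twist algorithm: Equivalent control method," *Automatica*, vol. 49, 2013.

[4] C. Edwards and Y. Shtessel, "Adaptive continuous higher order sliding mode control," *Automatica*, vol. 65, 2016.

[5] H. Obeid, L. Fridman, S. Laghrouche and M. Harmouche, "Barrier function-based adaptive sliding mode control," *Automatica*, vol. 93, 2018.

[6] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[7] I. Karafyllis and M. Krstic, "Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties," arXiv:2311.07938, 2023.

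[8] L. Ovalle, A. Gonzalez, L. Fridman and H. Haimovich, "Discrete implementations of sliding-mode controllers with barrier-function adaptations require a revised framework," arXiv:2502.15201, 2025.

[9] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[10] A. Levant, "Principles of 2-sliding mode design," *Automatica*, vol. 43, 2007.

[11] G. Bartolini, A. Ferrara and E. Usai, "Chattering avoidance by second-order sliding mode control," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[12] G. Bartolini, A. Levant, F. Plestan, M. Taleb and E. Punta, "Adaptation of sliding modes," *IMA J. Math. Control Inf.*, vol. 30, 2013.

[13] J. E. Gaudio, A. M. Annaswamy, M. A. Bolender and E. Lavretsky, "Adaptive flight control in the presence of limits on magnitude and rate," arXiv:1907.11913, 2019.

[14] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, vol. 148, 2023.

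[15] R. Aldana-López, R. Seeber, H. Haimovich and D. Gómez-Gutiérrez, "Optimal robust exact first-order differentiators with Lipschitz-continuous output," arXiv:2404.05863, 2024.

[16] M. Zapf, B. Andritsch, L. Fridman and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863, 2026.

[17] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[18] N. Korneichuk, *Exact Constants in Approximation Theory*. Cambridge University Press, 1991.

[19] K. Deimling, *Multivalued Differential Equations*. De Gruyter, 1992.

[20] P. Bernhard, "Singular surfaces in differential games: An introduction," in *Differential Games and Applications*. Springer, 1977.

[21] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.
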